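\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TP}{\mathcal{T}}
\newcommand{\play}{\Omega_{\rm play}}
\newcommand{\goal}{\Omega_{\rm goal}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{\bf Closed-Form Barriers for Equal-Speed Reach-Avoid Games\\ in Three-Dimensional Space against a Large Swarm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
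\maketitle

\begin{abstract}
This paper studies a reach-avoid differential game in which $N$ pursuers guard a plane in three-dimensional space against $m$ evaders. The evaders start from a common point and then move independently. All players have the same maximal speed, capture means coincidence, and the pursuers use non-anticipative strategies. An evader is stopped if it is captured before the plane or never reaches it. For every deployment of the pursuers, every starting point outside finitely many spheres and vertical strips, and every sufficiently large $m$, the number of evaders that can be stopped is determined exactly. It is the minimum, over the points of the plane, of the number of pursuers that can arrive there no later than the swarm. The barrier for stopping $k$ evaders is given in closed form. For $N=3$ and $k=1$ it is the spherical barrier of Yan, Shi and Zhong. The required swarm size depends on the initial configuration, and an example with five pursuers and two evaders shows that a size condition is necessary.
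\end{abstract}

\section{INTRODUCTION}

In a reach-avoid differential game, one team tries to enter a goal region and the other tries to intercept it. The basic qualitative object is the barrier of Isaacs \cite{Isaacs}, which separates initial states with different outcomes. With several evaders the outcome is a number, and there is one barrier for each number of evaders to be stopped.

The game with one evader is well understood. Yan, Shi and Zhong \cite{YSZ} treated equal-speed players and a target plane in $\R^3$. Their main theorem \cite[Theorem 3]{YSZ} states that the barrier of three pursuers is the part of a sphere lying above the triangle of their projections. Garcia et al.\ \cite{Garcia} derived optimal strategies for the same game, and Yan et al.\ \cite{Matching} admitted faster pursuers with capture radii. Zhao and Ji \cite{Helly} give an exact winning condition for any number of pursuers no slower than the evader, in any dimension and for any closed target. Ivanov and Koshkin \cite{IK} show that, for convex targets and positive capture radii, sufficiently frequent discrete decisions achieve the same value.

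Games with several evaders are usually reduced to this case by matching disjoint pursuit coalitions with individual evaders \cite{Matching,Helly,Agasti}. A matching gives a lower bound on the number of evaders that can be stopped. It does not account for the pursuers' option of waiting to see how the evaders separate.

Counting conditions are also known in pursuit without a target, which goes back to Pshenichnyi \cite{Psh}. They decide whether one evader can be caught by $k$ pursuers \cite{Grig,BS}, and in \cite{BS} the condition is membership in the $k$-hull of the pursuers. Captures of several evaders have been studied when the evaders use program strategies \cite{PN} or share one control \cite{Petrov}. Neither restriction is imposed here. Three classical tools are borrowed: parallel pursuit \cite{Petrosyan,Psh}, guarding a plane by reflection (see, e.g., \cite{Mohar}), and halfspace depth \cite{Tukey}.

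This paper extends the theorem of \cite{YSZ} to $N$ arbitrarily placed pursuers and a large swarm of evaders with a common starting point. The difficulty comes from equal speeds and point capture. A single pursuer generally cannot catch an evader that dodges, and the pursuers that help it are then unavailable against the rest of the swarm.

There are three contributions. First, a closed-form surface $\mathcal{B}^k$ is constructed for every $k$. From below it, the evaders can limit their losses to $k-1$. From above it, outside finitely many vertical strips, the pursuers can stop $k$ members of any sufficiently large swarm. This gives the exact value of the game for almost every starting point and all large $m$, and that value can exceed the matching bound by a factor approaching $3/2$. Second, the pursuers' guarantee is extended to evaders with different starting points. Third, the formula is shown to fail for a swarm of two. The value for small swarms is not determined, and the swarm size required by the proof is very large.

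Section \ref{sec:problem} describes the game, and Section \ref{sec:prelim} collects the geometric tools. Section \ref{sec:barrier} proves the results, and Section \ref{sec:conclusion} concludes.

\section{Problem Description}\label{sec:problem}

\subsection{Reach-Avoid Games against a Swarm}

For $\bx=(x,y,z)\in\R^3$, write $z(\bx)=z$ for its altitude and $\bar\bx=(x,y,0)$ for its projection. The norm is Euclidean. The target plane, the play subspace and the goal subspace are
\[
\TP=\{z=0\},\qquad \play=\{z>0\},\qquad \goal=\{z<0\}.
\]
The pursuers $P_1,\dots,P_N$ and the evaders $E_1,\dots,E_m$ have positions $\bp_i(t)$ and $\be_j(t)$. Their controls are their velocities, which are measurable and satisfy
\[
\|\dot\bp_i(t)\|\le1,\qquad \|\dot\be_j(t)\|\le1 .
\]
The initial positions $\bp_i^0\in\R^3$ are arbitrary. Unless stated otherwise, all evaders start from one point $\be\in\play$ that is not occupied by a pursuer.

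An evader is captured when its position coincides with that of a pursuer. A pursuer may capture any number of evaders. For convenience, trajectories are defined for all $t\ge0$, also after a capture. An evader \emph{passes} if it enters $\goal$ before being captured. It is \emph{stopped} if it is captured before reaching $\TP$, or if it never reaches $\TP$.

As in \cite{YSZ,Helly}, the pursuers use non-anticipative strategies: their controls up to time $t$ depend only on the evaders' controls up to time $t$. Let $V_m(\be)$ be the largest $k$ for which some such strategy stops at least $k$ evaders, whatever the evaders do.

\subsection{Problems}

\begin{problem}[Game of kind of order $k$]
Given $\bp_1^0,\dots,\bp_N^0$ and $k$, from which starting points $\be$ can the pursuers stop $k$ members of a large swarm? Which surface separates these points from the others?
\end{problem}

\section{Preliminaries}\label{sec:prelim}

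\subsection{Coverage Number and Critical Altitude}

The \emph{coverage number} of $\be\in\play$ is
\begin{equation}\label{eq:D}
D(\be)=\min_{\bc\in\TP}\ \#\big\{i:\ \|\bp_i^0-\bc\|\le\|\be-\bc\|\big\}.
\end{equation}
For $I\subseteq\{1,\dots,N\}$, let $\Delta_I$ be the set of nonnegative weights $(\lambda_i)_{i\in I}$ with sum one. For $1\le k\le N$, the \emph{critical altitude} $H_k(\bq)\in[0,\infty]$ above $\bq\in\TP$ is defined by
\begin{equation}\label{eq:H}
H_k(\bq)^2=\max_{|I|=N-k+1}\ \min\Big\{\sum_{i\in I}\lambda_i\|\bp_i^0-\bq\|^2:\ \lambda\in\Delta_I,\ \sum_{i\in I}\lambda_i\bar\bp_i^0=\bq\Big\},
\end{equation}
where $\min\emptyset=\infty$.

The following identity will be used several times. If $\lambda\in\Delta_I$ and $\sum\lambda_i\bar\bp_i=\bar\bx$, then expanding the squares gives
\begin{equation}\label{eq:id}
\sum_{i\in I}\lambda_i\|\bp_i-\bc\|^2-\|\bx-\bc\|^2=\sum_{i\in I}\lambda_i\|\bp_i-\bar\bx\|^2-z(\bx)^2\qquad\text{for all }\bc\in\TP .
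\end{equation}

\begin{lemma}[Critical altitude]\label{lem:H}
For $\be\in\play$, one has $D(\be)\ge k$ if and only if $z(\be)\ge H_k(\bar\be)$.
\end{lemma}

\begin{proof}
The functions $g_i(\bc)=\|\be-\bc\|^2-\|\bp_i^0-\bc\|^2$ are affine on $\TP$, with gradients $2(\bar\bp_i^0-\bar\be)$. The inequality $D(\be)\ge k$ says that, for each $I$ of size $N-k+1$, the system $g_i<0$ $(i\in I)$ has no solution. By the theorem of the alternative, this holds if and only if some convex combination $\sum_{I}\lambda_ig_i$ is a nonnegative constant. The combination is constant exactly when $\sum\lambda_i\bar\bp_i^0=\bar\be$. By \eqref{eq:id}, its value is then $z(\be)^2-\sum\lambda_i\|\bp_i^0-\bar\be\|^2$.
\end{proof}

\subsection{Depth in the Target Plane}

Let $X$ be a finite family of points of $\TP$, with repetitions allowed. A \emph{chord} of $X$ is a closed segment whose endpoints, possibly equal, belong to $X$. Every boundary point of the convex hull of a subfamily lies on a chord.

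A point $\bq\in\TP$ is \emph{$k$-deep} for $X$ if every closed half-plane containing $\bq$ contains at least $k$ members of $X$. By separation, this is equivalent to $\bq$ remaining in the convex hull after the deletion of any $k-1$ or fewer members. Thus $H_k$ is finite exactly on the convex polygon $S_k$ of points that are $k$-deep for $(\bar\bp_i^0)$. This polygon is the $k$-hull, and it may be empty or degenerate.

\begin{lemma}[Motion and deletion]\label{lem:depth}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\bq$ and the members of $X$ move continuously on $[t_0,t_1]$. Suppose that $\bq$ is $k$-deep at $t_0$ and lies on no chord during $[t_0,t_1)$. Then $\bq$ is $k$-deep throughout $[t_0,t_1]$.
\item[(b)] Let $\bq$ and $\bq'$ be $k$-deep. Delete either one member of $X$, or two members that have $\bq$ strictly between them. Then $\bq'$ is $(k-1)$-deep for the remaining family.
\end{enumerate}
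\end{lemma}

\begin{proof}
(a) Fix a subfamily obtained by deleting $k-1$ members. At each time in $[t_0,t_1)$, the point $\bq$ is either interior or exterior to its convex hull. Both conditions are open in time, so $\bq$ remains interior. At $t_1$ it lies in the hull by continuity.

(b) Only the deletion of two members $\mathbf a,\mathbf b$ needs proof. It suffices to show that a closed half-plane $G$ containing both has at least $k+1$ members. Since $\bq\in G$, there is a closed half-plane $G_0\subseteq G$ with $\bq$ on its boundary, and $G_0$ has at least $k$ members. If $G_0$ misses $\mathbf a$ or $\mathbf b$, the claim follows. Otherwise both lie on the boundary of $G_0$. A small rotation of $G_0$ about $\bq$ then loses one of them and gains no member. The rotated half-plane still has at least $k$ members, so $G_0$ has at least $k+1$.
\end{proof}

\section{Barrier and Winning Subspaces}\label{sec:barrier}

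Let $\Lambda$ be the union of the chords of $(\bar\bp_i^0)$. For $1\le k\le N$, define
\begin{equation}\label{eq:B}
\begin{aligned}
\mathcal{B}^k&=\{\bx\in\play:\ z(\bx)=H_k(\bar\bx)\},\\
\mathcal{W}_P^k&=\{\bx\in\play:\ z(\bx)>H_k(\bar\bx)\},\\
\mathcal{W}_E^k&=\{\bx\in\play:\ z(\bx)<H_k(\bar\bx)\}.
\end{aligned}
\end{equation}

The shape of $\mathcal{B}^k$ can be read off from \eqref{eq:H}. Let $\bq\in S_k\setminus\Lambda$. Each inner minimum is a linear program, so it is attained with at most three nonzero weights. Since $\bq\notin\Lambda$, there are exactly three, and the corresponding projections are not collinear. These three pursuers lie on a unique sphere centered on $\TP$, with center $\bc$ and radius $b$, say. By \eqref{eq:id}, the minimum equals $b^2-\|\bq-\bc\|^2$. Hence the part of $\mathcal{B}^k$ above $S_k\setminus\Lambda$ consists of pieces of finitely many spheres, each passing through three pursuers.

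\subsection{One Coalition Versus One Evader}

The first lemma is the known winning condition against one evader \cite{YSZ,Helly}, in the form needed later.

\begin{lemma}[Reflection]\label{lem:guard}
Suppose that at some time an evader that has not yet reached $\TP$ is at $\bx$, and the pursuers $P_i$, $i\in I$, are at $\bp_i$. Suppose that some $\lambda\in\Delta_I$ satisfies
\begin{equation}\label{eq:guard}
\sum_{i\in I}\lambda_i\bar\bp_i=\bar\bx,\qquad \sum_{i\in I}\lambda_i\|\bp_i-\bar\bx\|^2<z(\bx)^2 .
\end{equation}
Then these pursuers alone can stop that evader.
\end{lemma}

\begin{proof}
If some $\bp_i=\bx$, the evader is captured. Otherwise, let $P_i$ follow the mirror image of the evader in the fixed plane that bisects $\bx$ and $\bp_i$. It moves at the evader's speed and captures the evader if the latter touches this plane. By \eqref{eq:id} and \eqref{eq:guard}, every point of $\TP$ is strictly closer to some $\bp_i$ than to $\bx$. Therefore every path from $\bx$ to $\TP$ meets one of the bisecting planes strictly before it meets $\TP$.
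\end{proof}

\subsection{Dispersing and Tracking a Swarm}

\begin{lemma}[Dispersion]\label{lem:escape}
For every $m$, evaders starting from $\be$ can ensure that all but at most $D(\be)$ of them pass.
\end{lemma}

\begin{proof}
Let $\bc$ attain the minimum in \eqref{eq:D}. Then $N-D(\be)$ pursuers are strictly farther than $\be$ from every point near $\bc$. Choose $m$ such points in $\goal$, on different rays from $\be$, with unit directions $\bu_1,\dots,\bu_m$. Let $E_j$ run to the $j$th point at unit speed. By the triangle inequality, none of those $N-D(\be)$ pursuers meets an evader during its run.

Suppose that another pursuer meets $E_j$ at time $t$ and $E_l$ at time $t'\ge t$ during their runs. Then $t>0$ and $\|t'\bu_l-t\bu_j\|\le t'-t$, which forces $\bu_l=\bu_j$. So each of the remaining $D(\be)$ pursuers captures at most one evader.
\end{proof}

In the other direction, the pursuers can stay with a fixed fraction of the swarm for any bounded time, by repeatedly following its largest part.

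\begin{lemma}[Tracking]\label{lem:track}
For all $\eta,T>0$ there is a constant $K$ with the following property. If $m$ evaders start within $\eta/2$ of $\be$, one can construct, non-anticipatively on $[0,T]$,
\begin{itemize}
\item a piecewise linear path $\by(t)$ with $\by(0)=\be$ and speed at most one, and
\item a nonincreasing, right-continuous family of sets of evaders $G(t)$ with $|G(t)|\ge m/K$,
\end{itemize}
such that $\|\be_j(t)-\by(t)\|\le\eta$ whenever $E_j\in G(t)$.
\end{lemma}

\begin{proof}
Put $\delta=\eta/4$. Choose a finite subset $Q$ of the closed unit ball that is within $\eta/(4T)$ of every point of the ball. Let $G_0$ consist of all evaders, and let $\bv_0=0$. At time $n\delta$, $n\ge1$, round the average velocity over $[(n-1)\delta,n\delta]$ of each member of $G_{n-1}$ to a nearest point of $Q$. Let $\bv_n$ be a most frequent result, and let $G_n$ consist of the members with this result.

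On $[n\delta,(n+1)\delta)$, set $G(t)=G_n$ and $\dot\by=\bv_n$. For $E_j\in G_n$ and $n\delta\le T$,
\[
\|\be_j(n\delta)-\by((n+1)\delta)\|\le\frac\eta2+n\delta\,\frac{\eta}{4T}\le\frac{3\eta}4 .
\]
Hence $\|\be_j(t)-\by(t)\|\le 3\eta/4+\delta=\eta$ on this interval. Take $K=|Q|^{T/\delta}$.
\end{proof}

\subsection{$N$ Pursuers Versus a Large Swarm}

\begin{theorem}[Barrier of order $k$]\label{thm:main}
Let the $N$ pursuers be placed arbitrarily, let $1\le k\le N$, and let $\be\in\play$ be unoccupied by a pursuer.
\begin{enumerate}
\item[(a)] If $\be\in\mathcal{W}_E^k$, then for every $m$, evaders starting from $\be$ can ensure that all but at most $k-1$ of them pass.
\item[(b)] If $\be\in\mathcal{W}_P^k$ and $\bar\be\notin\Lambda$, then there are an integer $m_0$ and a neighborhood $U$ of $\be$ such that the pursuers can stop at least $k$ of any $m\ge m_0$ evaders starting in $U$.
\item[(c)] If $\be\in\mathcal{W}_P^1$, then $V_m(\be)\ge1$ for every $m\ge1$, whether or not $\bar\be\in\Lambda$.
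\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas \ref{lem:H} and \ref{lem:escape}, and part (c) from Lemma \ref{lem:guard}.

The strategy for (b) has three phases. First, the pursuers approach a point slightly below the tracked group until $k$ of them are close to it. Next, these $k$ pursuers revolve beneath the group, and each one that lines up with an evader and another pursuer leaves with that partner to stop the evader. If the distant pursuers come to lie on one side of the group before $k$ pairs have formed, a contraction produces the remaining pairs.

\medskip\noindent\emph{Step 1: Constants.}
Choose $0<\mu<z(\be)-H_k(\bar\be)$ and put $\be'=\be-(0,0,\mu)$. Then $\be'\in\play$, and $D(\be')\ge k$ by Lemma \ref{lem:H}. Define
\[
\br_i=\bp_i^0-\be',\qquad R=\max_i\|\br_i\|,\qquad r=\min_i\|\bar\br_i\|,\qquad C=R^2+2Rz(\be).
\]
Since $\bar\be\notin\Lambda$, we have $r>0$, and no two of the vectors $\bar\br_i$ have opposite directions. Fix $\varphi\in(0,\pi/8]$ such that all angles between them are less than $\pi-2\varphi$.

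Call an index set $F$ \emph{one-sided} if some horizontal vector has a positive inner product with every $\bar\br_i$, $i\in F$. The empty set is one-sided. For each one-sided $F$, fix a horizontal vector $\bw_F$ with
\begin{equation}\label{eq:w}
2\,\bw_F\cdot\bar\br_i\ge R^2+C\qquad(i\in F),
\end{equation}
and let $L=\max_F\|\bw_F\|$.

For $\|\bu\|\le1$, define
\[
a_i(\bu)=\max\Big\{\frac{2\,\bu\cdot\br_i}{\|\br_i\|^2},\ \frac{1-\|\bu\|}{\|\br_i\|}\Big\}\ge0 .
\]
Whichever term attains the maximum, $\|\bu-a_i(\bu)\br_i\|\le1$. We claim that some $\gamma>0$ has the following two properties.
\begin{enumerate}
\item[(G1)] If $\|\bu\|\le1$ and $z(\bu)\le0$, then $a_i(\bu)\ge\gamma$ for at least $k$ indices $i$.
\item[(G2)] If $\|\bu\|\le1$ and $F$ is not one-sided, then $\max_{i\in F}a_i(\bu)+1-\|\bar\bu\|\ge\gamma$.
\end{enumerate}
By continuity and compactness, it suffices to prove positivity for each $\bu$.

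Consider (G1). If $\|\bu\|<1$, all $a_i(\bu)$ are positive. If $z(\bu)<0$, then $\be'+t\bu\in\TP$ for some $t>0$, and $D(\be')\ge k$ gives $2t\,\bu\cdot\br_i\ge\|\br_i\|^2>0$ for at least $k$ indices. Finally, let $\bu$ be a horizontal unit vector, and suppose that fewer than $k$ indices satisfy $\bu\cdot\br_i>0$. Delete them. Since $\bar\be$ is $k$-deep, it lies in the hull of the remaining projections, necessarily on its boundary. This contradicts $\bar\be\notin\Lambda$.

For (G2), only horizontal unit vectors $\bu$ need attention. As $F$ is not one-sided, the origin lies in the convex hull of the $\bar\br_i$, $i\in F$. It is an interior point because $\bar\be\notin\Lambda$. Thus $\bu\cdot\br_i>0$ for some $i\in F$.

Put $T=(2N+2)/\gamma$. Choose $\rho\in(0,1)$, and then $\eta>0$, so small that
\begin{gather}
3\pi\rho R\le1,\qquad 6\pi\rho RT\le\frac{\mu^2}{16},\qquad
\rho\Big(4R^2+C+\frac{4CR}{r}+2LR\Big)<\frac{\mu^2}{32},\label{eq:rho}\\
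\eta\le\rho r\sin\varphi,\qquad \eta\le\frac\mu4,\qquad 2L\eta\le\frac{\mu^2}{32}.\label{eq:eta}
\end{gather}
Apply Lemma \ref{lem:track}. Let $U$ be the ball of radius $\eta/2$ about $\be$, and let $m_0=\lceil kK\rceil$, so that $|G(t)|\ge k$. Define the \emph{shadow} $\bs(t)$ by
\[
\bar\bs(t)=\bar\by(t),\qquad z(\bs(t))=\min_{t'\le t}z(\by(t'))-\mu .
\]
It starts at $\be'$. Its velocity $\bu(t)$ satisfies $\|\bu\|\le1$ and $z(\bu)\le0$. Every $E_j\in G(t)$ satisfies
\begin{equation}\label{eq:near}
\|\bar\be_j(t)-\bar\bs(t)\|\le\eta,\qquad z(\be_j(t))\ge z(\bs(t))+\tfrac34\mu .
\end{equation}

\medskip\noindent\emph{Step 2: The assignment rule.}
A pursuer is \emph{free} until it is assigned to an evader. An evader is \emph{active} if it belongs to $G(t)$ and has no pursuers assigned to it. Let $\ell$ be $k$ minus the number of assignments made so far. There are always at least $\ell$ active evaders. As long as $\ell>0$, the following rule is applied, repeatedly at the same instant if necessary.

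\begin{quote}
Suppose that the projection of an active evader lies on a chord of the projections of the free pursuers. If it coincides with the projection of a free pursuer, assign that pursuer to it. Otherwise assign the two pursuers at the ends of the chord. Assigned pursuers play the reflection strategy of Lemma \ref{lem:guard} from then on.
\end{quote}

It must be shown that $\ell$ reaches zero and that Lemma \ref{lem:guard} applies at every assignment.

In the first two phases, the horizontal offset $\bar\bp_i-\bar\bs$ of a free pursuer will have length $\sigma_i\|\bar\br_i\|$, where $\sigma_i\in[\rho,1]$. By \eqref{eq:eta}, every $\bq\in\TP$ with $\|\bq-\bar\bs\|\le\eta$ then satisfies
\begin{equation}\label{eq:angle}
\tfrac12\sigma_ir\le\|\bar\bp_i-\bq\|\le2\sigma_iR,\qquad
\angle(\bar\bp_i-\bq,\ \bar\bp_i-\bar\bs)\le\varphi .
\end{equation}
At time zero, this shows that the disc of radius $\eta$ about $\bar\be$ misses $\Lambda$. By Lemma \ref{lem:depth}(a), all points of this disc are $k$-deep. Applying Lemma \ref{lem:depth}(a) between assignments and Lemma \ref{lem:depth}(b) at each assignment gives the following invariant, for any continuous motion of the free pursuers.
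\begin{enumerate}
\item[(I)] The projection of every active evader is $\ell$-deep for the projections of the free pursuers.
\end{enumerate}

\medskip\noindent\emph{Step 3: Approach.}
Each pursuer moves according to
\begin{equation}\label{eq:approach}
\bp_i=\bs+\sigma_i\br_i,\qquad \sigma_i(0)=1,\qquad
\dot\sigma_i=\begin{cases}-a_i(\bu),&\sigma_i>\rho,\\ 0,&\sigma_i=\rho.\end{cases}
\end{equation}
Its speed is at most one. Call $P_i$ \emph{close} if $\sigma_i=\rho$. This phase ends at the first time $t_1$ at which at least $k$ pursuers are close. Before then, (G1) shows that $\sum\sigma_i$ decreases at rate at least $\gamma$. Hence $t_1\le N/\gamma$.

Moreover, $z(\bs(t_1))\ge0$. Otherwise $\bs(t)\in\TP$ for some $t<t_1$. Since $D(\be')\ge k$, at least $k$ indices satisfy $2(\bs(t)-\be')\cdot\br_i\ge\|\br_i\|^2$. For these indices $\int_0^ta_i(\bu)\ge1$, so they are close at time $t$, a contradiction.

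By \eqref{eq:near}, the active evaders stay in $\play$ during this phase. By \eqref{eq:angle} and the choice of $\varphi$, no assignment occurs.

\medskip\noindent\emph{Step 4: Rotation.}
At time $t_1$, select $k$ close pursuers and call them \emph{rotors}. A free rotor keeps its altitude and moves according to
\[
\bar\bp_i=\bar\bs+\rho\,O_\theta\bar\br_i,\qquad \theta(t_1)=0,\qquad \dot\theta=\frac{1-\|\bar\bu\|}{\rho R},
\]
where $O_\theta$ is the horizontal rotation through $\theta$. Its speed is at most $\|\bar\bu\|+\rho R\dot\theta=1$, and we keep $\sigma_i=\rho$ for it. The other free pursuers continue with \eqref{eq:approach}. Let $F(t)$ be the set of indices of the free pursuers that are not close. This set can only shrink. The phase ends at the first time $t_2\ge t_1$ at which $\ell=0$ or $F(t_2)$ is one-sided.

The angles between the offsets of two rotors do not change, and neither do those between the offsets of two non-rotors. By \eqref{eq:angle}, every assignment in this phase therefore uses exactly one rotor and one non-rotor. In particular, exactly $\ell$ rotors are free.

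We claim that $\theta(t)<3\pi$ at every time $t\le T$ at which the phase has not ended. At such a time, take a free rotor $P_i$, an index $l\in F(t)$ and an active evader $E_j$. All three have had this status since $t_1$. By \eqref{eq:angle}, a continuous determination of the oriented angle from $\bar\bp_l-\bar\be_j$ to $\bar\bp_i-\bar\be_j$ has increased by at least $\theta(t)-4\varphi$. If $\theta(t)\ge3\pi$, the increase exceeds $2\pi$, so the two vectors were opposite at some moment. The assignment rule would not have left all three players unassigned at that moment. This proves the claim.

Consequently $\int_{t_1}^t(1-\|\bar\bu\|)\le3\pi\rho R\le1$. Integrating (G2) gives $\gamma(t-t_1)\le N+1$, because $\sum\sigma_i$ decreases by at most $N$. Hence $t_2\le(2N+1)/\gamma<T$.

The same bound limits the descent of the shadow. Since $z(\bu)^2\le2(1-\|\bar\bu\|)$, the Cauchy--Schwarz inequality and \eqref{eq:rho} give
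\[
z(\bs(t_1))-z(\bs(t_2))\le\sqrt{6\pi\rho RT}\le\mu/4 .
\]
Write $h=z(\bs(t_1))\ge0$. Throughout $[t_1,t_2]$, we have $|z(\bs)|\le h+\mu/4\le z(\be)$. By \eqref{eq:near}, every active evader has altitude at least $h+\mu/2$, and so it stays in $\play$. The altitude of a free pursuer is $z(\bs(t'))+\sigma_iz(\br_i)$, where $t'=t_1$ for a rotor and $t'=t$ otherwise. Hence every free $P_i$ and every active $E_j$ satisfy
\begin{equation}\label{eq:alt}
z(\bp_i)^2-z(\be_j)^2\le C\sigma_i-\frac{\mu^2}{16}.
\end{equation}

Now suppose that a rotor $P_i$ and a non-rotor $P_l$ are assigned to $E_j$. Put $\alpha=\|\bar\bp_i-\bar\be_j\|$ and $\beta=\|\bar\bp_l-\bar\be_j\|$. The weights $\lambda_i=\beta/(\alpha+\beta)$ and $\lambda_l=\alpha/(\alpha+\beta)$ satisfy the equality in \eqref{eq:guard}, and $\lambda_i\alpha^2+\lambda_l\beta^2=\alpha\beta$. By \eqref{eq:angle}, $\alpha\beta\le4\rho R^2$ and $\lambda_l\sigma_l\le\alpha\sigma_l/\beta\le4\rho R/r$. Thus \eqref{eq:alt} and \eqref{eq:rho} give
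\[
\lambda_i\|\bp_i-\bar\be_j\|^2+\lambda_l\|\bp_l-\bar\be_j\|^2-z(\be_j)^2
\le\rho\Big(4R^2+C+\frac{4CR}{r}\Big)-\frac{\mu^2}{16}<0 .
\]
By Lemma \ref{lem:guard}, $E_j$ is stopped.

\medskip\noindent\emph{Step 5: Contraction.}
Suppose that $\ell>0$ at time $t_2$. Then $F=F(t_2)$ is one-sided. Put $\bc=\bar\bs(t_2)+\bw_F\in\TP$. At time $t_2$, for a free $P_i$ and an active $E_j$, \eqref{eq:near} and \eqref{eq:alt} give
\[
\|\bp_i-\bc\|^2-\|\be_j-\bc\|^2\le\sigma_i(R^2+C)-2\,\bw_F\cdot(\bar\bp_i-\bar\bs)+2L\eta-\frac{\mu^2}{16}.
\]
For $i\in F$, the first two terms have a nonpositive sum by \eqref{eq:w}. For a close pursuer, their sum is at most $\rho(R^2+C+2LR)$. By \eqref{eq:rho} and \eqref{eq:eta}, the right side is negative in both cases. So some closed ball with center $\bc$ and radius $b>0$ contains all free pursuers and no active evader.

From now on, keep $G(t)=G(t_2)$ and move the free pursuers according to
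\[
\bp_i(t_2+t)=\bc+(1-t/b)\big(\bp_i(t_2)-\bc\big),\qquad 0\le t\le b .
\]
Their speeds are at most one. At time $t_2+t$, the free pursuers lie in the closed ball with center $\bc$ and radius $b-t$, and the active evaders lie outside it. By (I), the projection of an active evader lies in this ball. Hence no active evader is on $\TP$. At every assignment, \eqref{eq:id} with this $\bc$ yields \eqref{eq:guard}, so the evader is stopped.

If $\ell>0$ at time $t_2+b$, all free pursuers are at $\bc$. By (I), every active evader projects to $\bc$, and the rule continues to apply until $\ell=0$. In total, $k$ different evaders are stopped. Every decision used only the past and present motion of the evaders, so the strategy is non-anticipative.
\end{proof}

\begin{corollary}[Value against a large swarm]\label{cor:value}
Let $\be\in\play$ satisfy $\bar\be\notin\Lambda$ and $\be\notin\mathcal{B}^1\cup\dots\cup\mathcal{B}^N$. Then, for all sufficiently large $m$,
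\[
V_m(\be)=D(\be)=\#\{k:\ H_k(\bar\be)<z(\be)\}.
\]
\end{corollary}

\begin{proof}
The second equality follows from Lemma \ref{lem:H}, and $V_m(\be)\le D(\be)$ from Lemma \ref{lem:escape}. If $D(\be)\ge1$, apply Theorem \ref{thm:main}(b) with $k=D(\be)$.
\end{proof}

Take $N=3$ and $k=1$, with noncollinear projections. Then $S_1$ is the triangle of the projections, and $\mathcal{B}^1$ is the part above it of the sphere through the pursuers that is centered on $\TP$. Parts (a) and (c) of Theorem \ref{thm:main}, with $m=1$, give the winning subspaces of \cite[Theorem 3]{YSZ}.

For larger $k$, the value cannot in general be attained by a matching fixed at the start. If $\bar\be\notin\Lambda$, then by Lemmas \ref{lem:H} and \ref{lem:escape}, a coalition that stops an evader on its own has at least three members. Such a matching therefore certifies at most $\lfloor N/3\rfloor$ evaders. In contrast, let $N\ge3$ be odd and let the projections form a regular $N$-gon. Its center is $\frac{N-1}{2}$-deep and lies on no chord, so sufficiently high above the center the value against a large swarm is $\frac{N-1}{2}$.

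\subsection{Extensions to Scattered Swarms}

\begin{corollary}[Different starting points]\label{cor:scatter}
\leavevmode
\begin{enumerate}
\item[(a)] Let $Z\subset\mathcal{W}_P^k$ be compact, with projection disjoint from $\Lambda$. There is $m_0(Z)$ such that the pursuers can stop at least $k$ of any $m\ge m_0(Z)$ evaders starting anywhere in $Z$.
\item[(b)] Suppose that each pursuer is allowed only one capture, which it may choose. Let $\be$ be as in Corollary \ref{cor:value}. There are $m_0$ and a neighborhood $U$ of $\be$ such that, for any $m\ge m_0$ evaders starting in $U$, the largest number that the pursuers can guarantee to stop is $D(\be)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Cover $Z$ by finitely many neighborhoods from Theorem \ref{thm:main}(b), and let $m_0(Z)$ be the sum of their thresholds. One of the neighborhoods contains enough evaders.

(b) The strategy in Theorem \ref{thm:main}(b) needs at most one capture from each pursuer, which gives the lower bound. For the upper bound, choose a point of $\goal$ from which $N-D(\be)$ pursuers are strictly farther than $\be$. This remains true for all starting points near $\be$. If all evaders run straight to that point, only the other $D(\be)$ pursuers can capture.
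\end{proof}

\subsection{Five Pursuers Versus Two Evaders}

One might expect $m_0=k$ to suffice in Theorem \ref{thm:main}(b). It does not.

\begin{theorem}[Small swarms]\label{thm:small}
There are five pursuers and a point $\be\in\mathcal{W}_P^2$ with $\bar\be\notin\Lambda$ such that $V_2(\be)=1$.
\end{theorem}

\begin{proof}
Let $\varepsilon>0$ be small, put $a=\varepsilon^2$, and take
\[
\be=(0,0,100),\quad \bp_{1,2}^0=(\pm97,a,3),\quad \bp_{3,4}^0=(\pm1,-20,98),\quad \bp_5^0=(0,a,100).
\]
Then $\bar\be\notin\Lambda$. At $\bc=(x,y,0)$, the functions from the proof of Lemma \ref{lem:H} are
\[
g_{1,2}=\pm194x+2ay+582-a^2,\qquad g_{3,4}=\pm2x-40y-5,\qquad g_5=2ay-a^2 .
\]
With $\kappa=(1940-a)/a$,
\begin{gather*}
g_2+97g_3+\kappa g_5=g_1+97g_4+\kappa g_5=97-1940a,\\
g_1+g_2+\tfrac a{20}(g_3+g_4)=1164-2a^2-\tfrac a2 .
\end{gather*}
These constants are positive, and every index is absent from one of the three combinations. By \eqref{eq:id}, $\be\in\mathcal{W}_P^2$. In particular $V_2(\be)\ge1$. It remains to make one of two evaders pass.

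The evaders always move at unit speed. Say that $E_j$ \emph{leads} $P_i$ in a unit direction $\bd$ if $\bd\cdot(\be_j-\bp_i)>0$. An evader that runs in direction $\bd$ keeps such a lead. Let $\bu_\pm$, $\bv$ and $\bv'$ be the unit vectors from $\be$ toward the points
\[
(\pm1,-\tfrac1{20},0),\qquad(-100,10,0),\qquad(-4,1,0),
\]
respectively. At $(\pm1,-\frac1{20},0)$, the functions $g_3,g_4,g_5$ are negative. At the other two points, $g_1,g_3,g_4$ are less than $-1$.

During $[0,\varepsilon]$, let $E_1$ run along $\bu_-$ and $E_2$ along $\bu_+$. By the symmetry $x\mapsto-x$, assume that $P_5$ then has a nonnegative $x$-coordinate. Since $\bv=(-10,1,-10)/\sqrt{201}$, at time $\varepsilon$ we have
\[
\sqrt{201}\ \bv\cdot(\bp_5-\be)\le\sqrt{101}\,\varepsilon+a<10.09\,\varepsilon<\sqrt{201}\ \bv\cdot(\be_1-\be).
\]
So $E_1$ leads $P_5$ in direction $\bv$. Until time $\tau=\sqrt\varepsilon$, let $E_1$ run along $\bv$, while $E_2$ continues along $\bu_+$. Write $\bp_5(\tau)=\bp_5^0+\tau\bw$, where $\|\bw\|\le1$, and let $w_y$ be the $y$-coordinate of $\bw$.

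\medskip\noindent\emph{Case 1: $w_y\ge0.065$.}
The $y$-coordinate of $\bv'$ is less than $0.01$, so $\|\bw-\bv'\|>0.055$, whereas $\|\bu_+-\bv'\|<0.052$. Thus
\[
\bw\cdot\bv'\le1-\tfrac12(0.055)^2,\qquad \bu_+\cdot\bv'\ge1-\tfrac12(0.052)^2 .
\]
As $a=o(\tau)$, the evader $E_2$ leads $P_5$ in direction $\bv'$ at time $\tau$. Let $E_2$ turn to $\bv'$, while $E_1$ continues along $\bv$. Then $P_5$ captures neither.

Both trajectories stay within $O(\tau)$ of the straight runs from $\be$ along $\bv$ and $\bv'$. For small $\varepsilon$, therefore, $P_1,P_3,P_4$ capture neither evader before it passes. The pursuer $P_2$ cannot capture both. Its capture times would be bounded, and at least $\|\bp_2^0-\be\|/2>68$. Letting $\varepsilon\to0$ would give $t,t'\ge68$ with $\|t'\bv'-t\bv\|\le|t'-t|$, which is impossible since $\bv\ne\bv'$.

\medskip\noindent\emph{Case 2: $w_y<0.065$.}
Let $E_1$ turn to $(0,1,0)$, while $E_2$ continues along $\bu_+$, until time $101$. If $E_2$ has not passed by then, it was captured by some $P_i$ with $i\in\{1,2\}$. This happened after time $68$, at a point with $|x|\le1$ and $y\le0$. Let $P_l$ be the other one of $P_1,P_2$. Put $\psi=\varepsilon^{1/3}$ and $\bd=(\pm\sin\psi,\cos\psi,0)$, with the sign opposite to that of the $x$-coordinate of $\bp_l^0$.

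The $y$-coordinate of $\bv$ exceeds $0.0705$. Hence at time $\tau$, in direction $\bd$, the evader $E_1$ leads $P_5$ by at least $0.005\tau$. It leads $P_l$ by $97\sin\psi-O(\tau)$, and $P_3,P_4$ by at least $19$. Up to time $101$, these leads decrease by at most $101(1-\cos\psi)$. Since $\psi^2=o(\tau)$ and $\tau=o(\psi)$, they remain positive.

At time $101$ we also have $\bd\cdot(\bp_i-\be)\le34$ and $\bd\cdot(\be_1-\be)\ge100$. So $E_1$ has not been captured, and it leads all five pursuers in direction $\bd$. It therefore leads them in a nearby direction that points downward, and it passes by running in that direction.

The evaders consult the pursuers' past motion only at the times $\varepsilon$, $\tau$ and $101$. This rule thus defines a control against every non-anticipative strategy.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The spherical barrier for three equal-speed pursuers and one evader has been extended to a family of closed-form barriers, one for each number of evaders to be stopped, for any deployment of any number of pursuers. Against a sufficiently large swarm with a common starting point, they give the exact value of the game outside finitely many spheres and vertical strips. The pursuers attain this value by forming their coalitions during play.

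Several questions remain open. For $k\ge2$, Theorem \ref{thm:main} does not decide the points of $\mathcal{B}^k$ or the points of $\mathcal{W}_P^k$ above $\Lambda$. The threshold $m_0$ given by the proof grows at least exponentially in $T/\eta$, and its best value is unknown. Theorem \ref{thm:small} shows that small swarms can have different barriers, and these are still to be found.

\end{document}
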